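# Breakpoints of quadratic nonseparable resource allocation problems with nested and laminar structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider strictly convex quadratic resource allocation problems in which costs and bounds are attached to a laminar family of subsets of the $n$ activities, and the subset costs may have negative weights. For disjoint subsets, convexity is known to force the solution path to be monotone and to have at most $2n$ breakpoints. We ask how many breakpoints convexity permits when subsets may contain each other, and we give matching upper and lower bounds. For nested families, the worst case is $n^{\frac12\log n-\log\log n+O(1)}$. For families of fixed depth $d$, it is $\Theta(n^{\varphi_{d+1}})$, where $\varphi_{d+1}$ is a Fibonacci number. For arbitrary laminar families, it is exactly $3^n-1$. We also determine the exponent for every fixed number of subsets.

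## 1 Introduction

A resource allocation problem asks for the cheapest division of an amount $R$ over a set $\mathcal N=\{1,\dots,n\}$ of activities. Many fast algorithms for such problems put a price on the resource and search for the price at which the total demand equals $R$. When costs are quadratic, the allocation is a piecewise affine function of the price, and the search runs over its *breakpoints* (see, e.g., [7]).

This article concerns the following problem, where $x(S):=\sum_{i\in S}x_i$:

$$
\begin{aligned}
\text{QRAP-NonSep-Lam}:\ \min_{x\in\mathbb R^n}\ & f(x):=\sum_{S\in\mathcal L}\tfrac12w_S\,x(S)^2+\sum_{i=1}^n\left(\tfrac12a_ix_i^2+b_ix_i\right)\\
\text{s.t. }& x(\mathcal N)=R,\\
& L_S\le x(S)\le U_S,\quad S\in\mathcal L,\\
& l_i\le x_i\le u_i,\quad i\in\mathcal N.
\end{aligned}
$$

All data are real, each $a_i$ is positive, and the weights $w_S$ have arbitrary signs. The family $\mathcal L$ of nonempty sets is *laminar*, i.e., any two members are disjoint or one contains the other. Its *depth* is the largest number of members that share an activity. It is *nested* if it is totally ordered by inclusion.

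We assume that the bound constraints define a nonempty polytope $X$, and we call an instance *strictly convex* if the Hessian of $f$ is positive definite. For such an instance, let $x(\lambda)$ be the minimizer of $f(x)-\lambda x(\mathcal N)$ over $X$. A *breakpoint* is a price $\lambda$ at which $x(\cdot)$ is not differentiable.

Schoot Uiterkamp, Gerards, and Hurink [11] studied the case where $\mathcal L$ is a partition. They showed that strict convexity alone makes each $x_i(\lambda)$ monotone, even if the weights are negative. There are then at most $2n$ breakpoints, and both of their algorithms compute all of them before searching. They proposed laminar families as the next class to which such methods could be extended. This raises a more basic question: *how many breakpoints does strict convexity permit in a laminar instance?*

For nonnegative weights, the problem is a convex cost flow problem on a series-parallel network and is well understood [6, 10, 13]. Faster methods exist for separable costs with nested constraints [12, 15]. General parametric quadratic programs, on the other hand, can have exponentially many breakpoints [4, 9].

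Two recent results concern tree structures. Del Pia and Khajavirad [3] prove that the value functions of a box-constrained quadratic program have linearly many pieces if the graph of its Hessian is a forest. Klimm, Lippke, and Warode [8] consider separable costs on a laminar polymatroid, with activity-dependent coefficients for the parameter. They bound the number of breakpoints by $O(n^2)$ for each fixed depth. Neither result covers our problem, and we know of no earlier bounds for negative weights on overlapping sets beyond those for general quadratic programs.

Table 1 gives our answer. Logarithms are to base 2, and $\varphi_0=0$, $\varphi_1=1$, $\varphi_{h+1}=\varphi_h+\varphi_{h-1}$ are the Fibonacci numbers.

| Family | Largest number of breakpoints | Theorem |
|---|---|---|
| Laminar, depth at most $d$ | $\Theta(n^{\varphi_{d+1}})$ | 1 |
| Laminar, at most $m$ sets | $\Theta(n^{1+\lfloor m/2\rfloor})$ | 2 |
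| Laminar | $3^n-1$ | 3 |
| Nested, at most $m$ sets | $\Theta(n^{1+\lfloor\log m\rfloor})$ | 4 |
| Nested | $n^{\frac12\log n-\log\log n+O(1)}$ | 5 |

*Table 1: Worst case over strictly convex instances with at most $n$ activities. The numbers $d,m\ge1$ are fixed.*

The last row resembles the $n^{\Theta(\log n)}$ bound of Gusfield [5] and Carstensen [2] for parametric shortest paths, and our upper bound adapts Gusfield's halving argument. The lower bound in Theorem 3 uses the same tripling idea as the lasso construction of Mairal and Yu [9]. The other lower bounds multiply oscillations by composing zigzag functions, a device familiar from neural networks [14]. In the nested case we also undo intermediate operations, as in reversible computation [1].

Section 2 explains where the question comes from. Section 3 describes the convex instances and their solution paths, and Section 4 develops a method for constructing instances. Sections 5 and 6 prove the bounds for laminar and nested families, and Section 7 concludes. Three technical proofs are placed in the appendix.

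In short, we contribute the following:

1. We show that nested instances can have superpolynomially many breakpoints but never exponentially many, and we determine the worst case up to a polynomial factor.
2. We determine the exact exponent for each fixed depth and each fixed number of sets. Depths $1,2,3,4,5,\dots$ give the orders $n,n^2,n^3,n^5,n^8,\dots$.
3. We show that the bound $2n$ extends to all laminar instances in which the cost of every subtree is convex.

## 2 Motivation

In the three-phase charging model of [11], each set consists of the three phases in one time interval. Negative weights arise when phase unbalance is penalized heavily. A battery adds bounds on the energy charged during the first $j$ intervals, for every $j$, which makes the family laminar. More generally, a negative weight expresses an economy of scale within a set, which a congestion cost on a larger set may outweigh. The total cost is then convex although one of its parts is not. This cannot happen for disjoint sets.

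Two activities suffice to see the effect. Let $a=(1,\frac12)$, $b=0$, $w_{\{2\}}=-1$, and $w_{\{1,2\}}=2$, with the bounds $|x_1|\le1$ and $|x_2|\le4$. The Hessian is $\left(\begin{smallmatrix}3&2\\2&3/2\end{smallmatrix}\right)$, which is positive definite. As the price increases, the allocation follows the path

$$
(-1,-4)\to(1,-4)\to(1,-2)\to(-1,2)\to(-1,4)\to(1,4),
$$

with breakpoints $\pm1,\pm4,\pm5,\pm11$. The first activity thus traverses its range three times. The rest of the article determines how far such reversals can compound.

## 3 Analysis

We first characterize strict convexity by a recursion over the family. We then describe the solution paths of the subproblems and derive inequalities for their complexity.

### 3.1 Convex instances

We view the activities and the sets of $\mathcal L$ as the *nodes* of a forest. The children of a set $S$ are the maximal sets properly contained in $S$ and the activities of $S$ that lie in none of these. An activity $i$ and a set $\{i\}$ are different nodes. For a node $v$, let $f_v$ and $X_v$ be the cost function and the polytope formed by the terms and bounds of $v$ and its descendants. Let $q_v(x):=x^\top\nabla^2f_v\,x$.

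We assign a *curvature* $r_v$ to each node, starting with $r_i:=a_i$ for activities. For a set $S$, we select a *lead child* $c$ such that all other children have positive curvature, and we put

$$
A_S:=\sum_{C\ne c}\frac1{r_C},\qquad r_S:=w_S+\frac{r_c}{1+r_cA_S}.
$$

Here and below, $C$ ranges over the children of $S$. This is the series-parallel rule for effective resistances; see [16] for the relation between effective resistance and definiteness under negative weights.

**Property 1.** *Every set $S$ has a lead child $c$, this child satisfies $1+r_cA_S>0$, and every root has positive curvature.*

**Lemma 1.** *An instance is strictly convex if and only if it has Property 1. In that case, the property holds for every selection of lead children, and $r_v=\min\{q_v(x):x(v)=1\}$ for each node $v$.*

*Proof.* See Appendix A.1. ∎

For a partition, Property 1 reduces to the condition $1+w_S\sum_{i\in S}1/a_i>0$ of [11]. In the rest of this section, the instance is strictly convex.

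### 3.2 Solution paths of subproblems

Let $\Pi_v$ be the set of pairs $(x,\lambda)$ such that $x\in X_v$ satisfies the Karush–Kuhn–Tucker (KKT) conditions for minimizing $f_v(x)-\lambda x(v)$ over $X_v$. Since $f_v$ need not be convex, several allocations may have the same price. We call the point $(x(v),\lambda)\in\mathbb R^2$ the *shadow* of $(x,\lambda)$.

In place of monotonicity, we use an ordering of shadows by the cones

$$
K(r):=\{(\eta,\xi)\ne(0,0):\ \eta\ge0,\ \xi\ge r\eta\}.
$$

Each $K(r)$ is closed under addition and contains no two opposite vectors.

**Lemma 2.** *Let $\psi:\mathbb R\to\mathbb R$ be continuous and piecewise affine with slopes in $[0,A]$. Let $1+rA>0$ and $w\in\mathbb R$. Then*

$$
T(y,p):=\bigl(y+\psi(p),\ p+w(y+\psi(p))\bigr)
$$

*is a homeomorphism of the plane, and $z'-z\in K(r)$ implies $T(z')-T(z)\in K\bigl(w+\frac r{1+rA}\bigr)$.*

*Proof.* The map is the composition of the invertible shears $(y,p)\mapsto(y+\psi(p),p)$ and $(y,p)\mapsto(y,p+wy)$. The second is linear and maps $K(\rho)$ onto $K(\rho+w)$. The first changes a difference $(\eta,\xi)\in K(r)$ into $(\eta+\sigma\xi,\xi)$ for some $\sigma\in[0,A]$. Both $1+r\sigma$ and $1+r(A-\sigma)$ are positive. Hence $\eta+\sigma\xi\ge(1+r\sigma)\eta\ge0$ and

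$$
(1+rA)\xi-r(\eta+\sigma\xi)=(1+r(A-\sigma))\xi-r\eta\ge r^2(A-\sigma)\eta\ge0.\qquad∎
$$

**Lemma 3.** *Each $\Pi_v$ is a polygonal curve with finitely many segments. It begins and ends with rays on which $x$ is constant and the price tends to $-\infty$ and $+\infty$, respectively. If a point with shadow $z$ precedes a point with shadow $z'$, then $z'-z\in K(r_v)$. If $r_v>0$, then $\Pi_v$ is the graph of a continuous piecewise affine function $x^v(\lambda)$, whose total $y_v(\lambda)$ has slopes in $[0,1/r_v]$.*

*For a set $S$ with lead child $c$, the curve $\Pi_S$ arises from $\Pi_c$ in two steps:*

1. *Merging. For each $(x,p)\in\Pi_c$, extend $x$ by the vectors $x^C(p)$, $C\ne c$, and replace $p$ by $p+w_Sy$, where $y$ is the new total. This transforms the shadows by the map of Lemma 2 with $\psi=\sum_{C\ne c}y_C$ and $w=w_S$.*
2. *Clipping. If there are points with $y>U_S$, delete them and attach to the new endpoint a ray with constant $x$ and increasing price. Treat points with $y<L_S$ symmetrically.*

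*Proof.* See Appendix A.2. ∎

### 3.3 Counting vertices

A *vertex* of $\Pi_v$ is a point near which the curve is not straight. Let $B_v$ be the number of vertices. The function $x(\lambda)$ consists of the functions $x^v(\lambda)$ of the roots, so its number of breakpoints is at most the sum of $B_v$ over the roots. Equality holds if there is only one root.

Let $Z_v$ be the maximum, over $\theta\in\mathbb R$, of the number of connected components of the part of $\Pi_v$ with price $\theta$. Clearly $1\le Z_v\le B_v+1$. Activities have $B_i\le2$ and $Z_i=1$. The next lemma shows that the numbers of vertices can multiply, whereas $Z_S$ is bounded by a sum.

**Lemma 4.** *For a set $S$ with lead child $c$,*

$$
B_S\le B_c+Z_c\sum_{C\ne c}B_C,\qquad Z_S\le3+\sum_CB_C.
$$

*Proof.* Merging creates a new vertex only at a point of $\Pi_c$ whose price is a breakpoint $\theta$ of some $x^C$ and is not locally constant. Such a point is isolated among the points with price $\theta$, so each $\theta$ contributes at most $Z_c$ vertices. Clipping at either end creates at most one vertex and deletes the vertex of the old end ray. This proves the first inequality.

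For the second, consider the points with price $\theta$ on the merged curve. They come from points of $\Pi_c$ with price $p=\theta-w_Sy$. Since $y$ is nondecreasing along the merged curve, $p$ is monotone along these points.

Give each such point two labels: the segment of $\Pi_c$ from which it comes, and the interval that contains $p$ when $\mathbb R$ is cut at the breakpoints of all $x^C$, $C\ne c$. Resolve ties in favor of the later segment and the higher interval. Both labels are monotone, so at most $1+\sum_CB_C$ pairs of labels occur. Between two points with the same labels, the merged curve is straight and thus has constant price $\theta$. Each pair of labels therefore accounts for only one component. Finally, clipping retains a subarc and attaches at most two rays, which adds at most two components. ∎

**Corollary 1.** *If $f_S$ is convex for every $S\in\mathcal L$, then there are at most $2n$ breakpoints.*

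*Proof.* All curvatures are nonnegative by Lemma 1. By Lemma 3, the price is then nondecreasing along each $\Pi_v$, so $Z_v=1$. Lemma 4 gives $B_S\le\sum_CB_C$. ∎

This corollary covers nonnegative weights, the instances of [11], and their extension by the battery constraints of Section 2.

## 4 Construction of instances

### 4.1 Outline

We construct instances from formulas in piecewise affine functions. An *atom of size $k$* is a continuous piecewise affine function $\mathbb R\to\mathbb R$ with at most $k$ pieces. A *formula* is built from atoms by two operations. The first is the difference $F-G$. The second, written $F\triangleleft G$, moves each point of the graph of $F$ horizontally by an amount that depends on its height:

$$
\operatorname{graph}(F\triangleleft G):=\{(s+G(t),\,t):\ s\in\mathbb R,\ t=F(s)\}.
$$

If $F$ and $G$ are $\tau$-Lipschitz with $\tau<1$, then $s\mapsto s+G(F(s))$ is an increasing bijection. Hence $F\triangleleft G$ is a piecewise affine function, and it is $\tau/(1-\tau^2)$-Lipschitz.

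The *shape* of a formula is its expression tree together with the sizes of its atoms. Its *length* is the sum of $k+1$ over all occurrences of atoms, where $k$ is the size. A formula is *$\varepsilon$-flat* if all its atoms are $\varepsilon$-Lipschitz. For a given shape, all $\varepsilon$-flat formulas are well defined once $\varepsilon$ is small enough.

**Lemma 5.** *For every shape, the following holds for all sufficiently small $\varepsilon>0$. Given an $\varepsilon$-flat formula $F$ of this shape and a compact interval $J$, there is a strictly convex instance with*

$$
\sum_ix_i(\lambda)=\lambda+F(\lambda),\qquad\lambda\in J.
$$

*Its number of activities is at most the length of $F$. Its sets are arranged as the nodes of the expression tree, except that an atom occurring as a right operand needs no set.*

*Proof.* See Appendix A.3. ∎

With $J$ large enough, every kink of $F$ is a breakpoint of the instance. For small $\varepsilon$, the inverse of $\lambda\mapsto\lambda+F(\lambda)$ is the derivative of the optimal value with respect to $R$ on the corresponding range. The kinks therefore also separate the quadratic pieces of the optimal value function.

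Each construction below involves finitely many shapes, all known in advance. We always fix $\varepsilon$ first, small enough for all these shapes, and use only $\varepsilon$-flat formulas.

### 4.2 Multiplying intersections

Let $\iota(F,F')$ be the number of isolated common points of the graphs of $F$ and $F'$, and let $\iota(F):=\iota(F,0)$. Each affine piece of $F-F'$ contains at most one isolated zero. Thus

$$
F\text{ and }F'\text{ together have at least }\iota(F,F')-1\text{ kinks}.\tag{1}
$$

A *zigzag of size $M$* is an atom $g$ with $M$ pieces of alternating slopes $\pm\varepsilon$, each of which crosses zero. It has $\iota(g)=M$.

**Lemma 6.** *For formulas $E,G,G'$, there are $\varepsilon$-flat formulas $\tilde G,\tilde G'$ with the same shapes as $G,G'$ such that*

$$
\iota(E\triangleleft\tilde G,\ E\triangleleft\tilde G')\ge\tfrac12\,\iota(E)\,\iota(G,G').
$$

*If $G'=0$, then $\tilde G'=0$.*

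*Proof.* For $\kappa>0$ and $s_0\in\mathbb R$, put $\tilde G(s):=\kappa G((s-s_0)/\kappa)$, and define $\tilde G'$ likewise. Rescaling a formula in this way amounts to rescaling both operands, with $s_0=0$ for the right operand of $\triangleleft$. It therefore preserves shape and flatness.

Immediately to the right of an isolated zero, $E$ is affine with nonzero slope. At least half of these slopes have the same sign. Hence there are at least $\iota(E)/2$ disjoint open intervals that $E$ maps bijectively onto one common open interval $I$. Choose $\kappa$ and $s_0$ such that all isolated solutions of $\tilde G(t)=\tilde G'(t)$ lie in $I$.

Take such a solution $t$ and its preimage $s$ in one of the intervals. The point $(s+\tilde G(t),t)$ lies on the graphs of both $E\triangleleft\tilde G$ and $E\triangleleft\tilde G'$. A nearby common point, at height $t'$, arises on the two graphs from parameters $s',s''$ near $s$ with $E(s')=E(s'')=t'$. Local injectivity of $E$ gives $s'=s''$. Consequently $\tilde G(t')=\tilde G'(t')$, so $t'=t$ and $s'=s$. The common point is thus isolated. Different values of $s$ give different points. ∎

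## 5 Tight bounds for laminar families

We now combine Lemma 4 with these constructions. In all theorems, the maximum is taken over strictly convex instances with at most $n$ activities.

**Theorem 1.** *For fixed $d\ge1$, the maximum number of breakpoints for families of depth at most $d$ is $\Theta(n^{\varphi_{d+1}})$.*

*Proof.* Activities have height $0$, and the height of a set is one more than the largest height of its children. Let $|v|$ be the number of activities of a node $v$. We claim that nodes of height at most $h$ satisfy

$$
B_v=O(|v|^{\varphi_{h+1}}),\qquad Z_v=O(|v|^{\varphi_h}),
$$

with constants that depend only on $h$. This holds for activities. For a set $S$ of height at most $h$, induction and $\varphi_h\ge1$ give $\sum_CB_C=O(|S|^{\varphi_h})$ and $Z_c=O(|S|^{\varphi_{h-1}})$. Lemma 4 proves the claim, and summing over the roots gives the upper bound.

For the lower bound, let $E_1$ and $G_1$ be zigzags of size $M$, and let $G_1'$ be the zero atom. Apply Lemma 6 to $E_h,G_h,G_h'$ and define

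$$
G_{h+1}:=E_h\triangleleft\tilde G_h,\qquad G'_{h+1}:=E_h\triangleleft\tilde G'_h,\qquad E_{h+1}:=G_h-G'_h.
$$

The formulas with index $h$ have $2^{h-1}$ atoms, and their expression trees have $h$ levels. By induction,

$$
\iota(E_h)\ge2(M/2)^{\varphi_h},\qquad\iota(G_h,G'_h)\ge2(M/2)^{\varphi_{h+1}}.
$$

Take $M=\lfloor n/2^{d-1}\rfloor-1$. By (1), one of $G_d$ and $G'_d$ has $\Omega(n^{\varphi_{d+1}})$ kinks, and Lemma 5 turns it into the required instance. ∎

**Theorem 2.** *For fixed $m\ge1$, the maximum number of breakpoints for laminar families with at most $m$ sets is $\Theta(n^{1+\lfloor m/2\rfloor})$.*

*Proof.* We claim that a node whose subtree contains $k$ sets has $B_v=O(n^{1+\lfloor k/2\rfloor})$ and $Z_v=O(n^{\lceil k/2\rceil})$. This holds for activities. For a set $S$, write $k=1+k_1+k_2$, where the subtree of the lead child contains $k_1$ sets. The children that are activities have at most $2n$ vertices in total. Induction and Lemma 4 therefore give

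$$
Z_S=O\bigl(n^{1+\lfloor(k-1)/2\rfloor}\bigr),\qquad B_S=O\bigl(n^{\lceil k_1/2\rceil+1+\lfloor k_2/2\rfloor}\bigr).
$$

The claim follows from $\lceil k_1/2\rceil+\lfloor k_2/2\rfloor\le\lfloor k/2\rfloor$. Activities that are roots add at most $2n$ breakpoints.

For the lower bound, repeat the construction of Theorem 1 with $E_h:=E_1$ for all $h$. For $k=\lfloor m/2\rfloor$, it gives $\iota(G_{k+1},G'_{k+1})\ge2(M/2)^{k+1}$. Each of the two formulas has $k$ operations and $k+1$ atoms. If $k\ge1$, one atom is a right operand. Lemma 5 thus uses $\max\{1,2k\}\le m$ sets, and we may take $M=\Theta(n)$. ∎

**Theorem 3.** *The maximum number of breakpoints for arbitrary laminar families is $3^n-1$.*

*Proof.* Lemma 4 and $Z_c\le B_c+1$ give $B_S+1\le\prod_C(B_C+1)$. Hence $B_v\le3^{|v|}-1$, and the sum over the roots is at most $3^n-1$.

For the lower bound, we inductively construct an instance with a single root $v$ such that $r_v=1$ and $B_v=3^n-1$. Start with one activity with $a_1=1$ and $l_1<u_1$. Given $v$, choose $u$ such that all breakpoints of $x^v$ lie in $(-u/2,u/2)$. Add an activity $i$ with $a_i=\frac12$, $b_i=0$, and bounds $\pm u$. Add the set $\{i\}$ with weight $-1$ and the set $S$ of all activities with weight $2$, both with redundant bounds.

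The lead child $\{i\}$ has curvature $-\frac12$, and $A_S=1$. Thus $r_S=1$ and Property 1 holds. Along the three segments of $\Pi_{\{i\}}$, the price rises to $u/2$, falls to $-u/2$, and rises again. Merging produces a vertex for each breakpoint of $x^v$ on each segment and retains the two existing vertices. Hence $B_S=3B_v+2$. ∎

## 6 Tight bounds for nested families

For nested families, Lemma 4 is too weak, since it allows the complexity to be multiplied at every second set. We show that each further factor $n$ requires twice as many sets. The idea is to trace solutions both upward and downward through the family.

### 6.1 Intersections between levels

Consider a strictly convex instance with sets $S_1\subset\dots\subset S_m$, and let $S_0$ be one activity of $S_1$. We take $S_{j-1}$ as the lead child of $S_j$. The other children of $S_j$ are $n_j$ activities, whose breakpoints form a set $\Theta_j$ of size at most $2n_j$. Write $r_{(j)}$ for the curvature of $S_j$ and $T_j$ for the map on shadows in the merging step at $S_j$.

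An *orbit* is a sequence $z=(z_0,\dots,z_m)$ of points $z_j=(y_j,\lambda_j)\in\mathbb R^2$ with $z_j=T_j(z_{j-1})$. Since the $T_j$ are homeomorphisms, each coordinate $z_j$ identifies the space of orbits with the plane. A *line at level $j$* is the set of orbits for which $z_j$ lies on a given straight line. It is *rising* if that straight line has a direction in $K(r_{(j)})$.

Let $\chi(g)$ be the largest number of components in the intersection of a rising line at a level $\alpha$ and an arbitrary line at a level $\beta$, over all levels with $0\le\beta-\alpha\le g$. This number is finite because the maps are piecewise affine. It is nondecreasing in $g$, and $\chi(0)=1$.

**Lemma 7.** *Let $\ell$ be a rising line at level $\alpha$ and $\ell'$ a line at level $\beta\ge\alpha$. The number of components of $\ell\cap\ell'$ is at most*

$$
1+\sum_{j=\alpha+1}^{\beta}2n_j\,\chi\bigl(\min\{j-1-\alpha,\ \beta-j\}\bigr).
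$$

*Proof.* Choose orbits $z^1,\dots,z^q$, one from each component, in the rising order of $\ell$. By Lemma 2,

$$
z_j^{s+1}-z_j^s\in K(r_{(j)})\qquad\text{for all }j\ge\alpha\text{ and }s<q.\tag{2}
$$

Since $K(r_{(\beta)})$ contains no opposite vectors, the orbits also occur in this order along $\ell'$.

For $\alpha<j\le\beta$ and $\theta\in\Theta_j$, say that $(j,\theta)$ *separates* the pair $z^s,z^{s+1}$ if $\theta$ lies strictly between their prices $\lambda_{j-1}$. Suppose that some pair is not separated by any $(j,\theta)$. Then each of $T_{\alpha+1},\dots,T_\beta$ is affine on the segment joining the corresponding points of the two orbits. The part of $\ell$ between them is then contained in $\ell'$, contrary to their choice. Thus each of the $q-1$ pairs is separated.

Suppose that $(j,\theta)$ separates $k$ pairs, and let $H$ be the line $\{\lambda_{j-1}=\theta\}$ at level $j-1$. We bound $k$ in two ways.

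First, each of these pairs encloses on $\ell$ its own component of $\ell\cap H$. Hence $k\le\chi(j-1-\alpha)$.

Second, we show that $k\le\chi(\beta-j)$. If $r_{(j-1)}>0$, then (2) implies that $\lambda_{j-1}$ increases along $z^1,\dots,z^q$, so $k\le1$. If $r_{(j-1)}\le0$, then $(1,0)\in K(r_{(j-1)})$. The map $T_j$ sends the horizontal line with price $\theta$ onto the straight line $\lambda_j=\theta+w_{S_j}y_j$. By Lemma 2, $H$ is therefore also a rising line at level $j$. Each separated pair encloses on $\ell'$ its own component of $H\cap\ell'$, which gives $k\le\chi(\beta-j)$.

Summing the smaller of the two bounds over all $(j,\theta)$ proves the lemma. ∎

**Lemma 8.** *The instance has at most $(2m+3)(2n\chi(m-1)+1)+2n$ breakpoints.*

*Proof.* The curve $\Pi_{S_0}$ has at most three segments, and each clipping step attaches at most two rays. Hence $\Pi_{S_m}$ is a concatenation of at most $2m+3$ arcs. Each arc arises by merging steps alone from part of one of these segments or rays, created at some level $\alpha$. Its points thus correspond to an interval of a rising line at level $\alpha$.

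Consider a vertex in the interior of an arc, and let $j>\alpha$ be the merging step that created it. As in the proof of Lemma 4, it is an isolated solution of $\lambda_{j-1}=\theta$ for some $\theta\in\Theta_j$. There are at most $2n$ pairs $(j,\theta)$, and each has at most $\chi(m-1)$ isolated solutions on the arc. It remains to add the junctions between arcs and at most $2n$ breakpoints of activities outside $S_m$. ∎

### 6.2 A doubling construction

Call a formula a *chain* if all its right operands are atoms. By Lemma 5, a chain with $j$ atoms yields a nested instance with $j$ sets.

The graph of such a chain is the image of the horizontal axis under a composition $\Phi$ of $j$ shears. Each shear has the form $(s,t)\mapsto(s,t-g(s))$ or $(s,t)\mapsto(s+g(t),t)$ for an atom $g$. To obtain $\Phi^{-1}$, we reverse their order and replace each $g$ by $-g$. Applying $\Phi^{-1}$ to the graph of another chain therefore produces a chain with $j$ additional atoms.

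Given sizes $M_1,M_2,\dots$, let $E_1$ be a zigzag of size $M_1$. Suppose that the chain $E_h$ has been defined, with associated map $\Phi_h$. Lemma 6, applied to $E_h$, a zigzag, and the zero atom, gives an atom $g_{h+1}$ of size $M_{h+1}$ with $\iota(E_h\triangleleft g_{h+1},E_h)\ge\frac12M_{h+1}\iota(E_h)$. Define the chain $E_{h+1}$ by

$$
\operatorname{graph}(E_{h+1}):=\Phi_h^{-1}\bigl(\operatorname{graph}(E_h\triangleleft g_{h+1})\bigr).
$$

The homeomorphism $\Phi_h^{-1}$ maps the graph of $E_h$ onto the horizontal axis. Consequently,

$$
\iota(E_{h+1})=\iota(E_h\triangleleft g_{h+1},\,E_h)\ge\tfrac12M_{h+1}\,\iota(E_h).\tag{3}
$$

The chain $E_k$ has $2^k-1$ atoms and length $\sum_{h=1}^k2^{k-h}(M_h+1)$.

### 6.3 The worst-case number of breakpoints

**Theorem 4.** *For fixed $m\ge1$, the maximum number of breakpoints for nested families with at most $m$ sets is $\Theta(n^{1+\lfloor\log m\rfloor})$.*

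*Proof.* Lemma 7 gives $\chi(g)\le(2n+1)\chi(\lfloor(g-1)/2\rfloor)$ for $g\ge1$. By induction, $\chi(g)\le(2n+1)^{\lfloor\log(g+1)\rfloor}$. The upper bound follows from Lemma 8.

For $m=1$, a zigzag gives the lower bound. For $m\ge2$, let $k=\lfloor\log m\rfloor$ and give all zigzags the same size $M=\Theta(n)$. The chains $E_k\triangleleft g_{k+1}$ and $E_k$ have at most $2^k\le m$ atoms. By (3), their graphs have at least $2(M/2)^{k+1}$ isolated common points. Now apply (1) and Lemma 5. ∎

**Theorem 5.** *The maximum number of breakpoints for nested families is*

$$
n^{\frac12\log n-\log\log n+O(1)},
$$

*where the term $O(1)$ is bounded in absolute value.*

*Proof.* Let $n\ge4$ and $\Lambda:=\log n$. We must show that the logarithm of the maximum equals $\frac12\log^2(n/\Lambda)+O(\Lambda)$.

For the lower bound, take $M_h=2^h$ and $k=\lfloor\log(n/\Lambda)\rfloor$. The length of $E_k$ is at most $(k+1)2^k\le n$. By (3), we have $\iota(E_k)\ge2^{k(k-1)/2+1}$, so $E_k$ has at least $2^{k(k-1)/2}$ kinks by (1). Lemma 5 gives the required instance.

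For the upper bound, insert sets with weight zero and redundant bounds until $m=n$ and $|S_j|=j$ for all $j$. This does not change $x(\lambda)$, and now $n_j\le1$. As $j$ runs from $\alpha+1$ to $\beta$, the minimum in Lemma 7 takes the values $\lfloor i/2\rfloor$, $0\le i<\beta-\alpha$, in some order. Thus

$$
\chi(g)\le1+2\sum_{i=0}^{g-1}\chi(\lfloor i/2\rfloor).
$$

We compare $\chi$ with the function

$$
P(t):=\sum_{k\ge0}\frac{(2t)^k}{k!\,2^{k(k-1)/2}}.
$$

It is increasing for $t\ge0$ and satisfies $P(0)=1$ and $P'(t)=2P(t/2)$. By induction on $g$,

$$
\chi(g)\le1+2\sum_{i=0}^{g-1}P(i/2)\le1+2\int_0^gP(t/2)\,dt=P(g).
$$

Finally, put $u:=\log(n/\Lambda)+\frac32$. Since $k!\ge\Lambda^ke^{-\Lambda}$,

$$
P(n)\le e^\Lambda\sum_{k\ge0}2^{uk-k^2/2}=e^\Lambda\,2^{u^2/2}\sum_{k\ge0}2^{-(k-u)^2/2}.
$$

The last sum is bounded by an absolute constant. Hence $\log\chi(n-1)\le\frac12\log^2(n/\Lambda)+O(\Lambda)$, and Lemma 8 adds only a polynomial factor. ∎

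If $|S_j|=j$ and the totals $x(S_j)$ are used as variables, the Hessian is tridiagonal and the bounds on activities become bounds on differences of consecutive variables. By the remark after Lemma 5, the linear bound of [3] on the number of pieces of a value function therefore fails once such difference constraints are added. It fails even for a strictly convex objective on a path.

## 7 Concluding remarks

We determined how many breakpoints strict convexity permits in nested and laminar quadratic resource allocation problems. The linear bound for partitions extends to every family whose subtrees have convex costs. Without this condition, the growth is governed by the Fibonacci numbers for bounded depth, is quasi-polynomial for nested families, and is exponential in general. Arbitrarily small negative curvatures suffice: in the instances of Lemma 5, the weights do not depend on $\varepsilon$, and all curvatures tend to nonnegative limits as $\varepsilon\to0$.

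The lower bounds apply to every method that lists all breakpoints. They do not make the problem hard for a single value of $R$, where it remains a convex quadratic program. We have also placed no restriction on the precision of the data. Two questions for further work are the worst case under bounded precision and its dependence on the number of negative weights.

## Appendix A. Proofs of Lemmas 1, 3, and 5

### A.1 Proof of Lemma 1

Select lead children in any way. We first show that if the recursion has succeeded at a node $v$ and its descendants, with all denominators positive, then:

- $q_v(x)\ge r_v\,x(v)^2$ for all $x$, with equality for some vector $e^v$ whose entries sum to $1$;
- $q_v(x)>0$ if $x\ne0$ and $x(v)=0$.

Both statements hold for activities and carry over to sets with one child. For any other set $S$, write $r=r_c$, $A=A_S>0$, $y=x(c)$, and $Y=\sum_{C\ne c}x(C)$. Induction and the Cauchy–Schwarz inequality $\sum_{C\ne c}r_C\,x(C)^2\ge Y^2/A$ give

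$$
q_S(x)-r_S\,x(S)^2\ \ge\ ry^2+\sum_{C\ne c}r_C\,x(C)^2-\frac{r(y+Y)^2}{1+rA}\ \ge\ \frac{(Y-rAy)^2}{A(1+rA)}\ \ge\ 0.
$$

Equality holds throughout for $e^S:=\bigl(e^c+r\sum_{C\ne c}e^C/r_C\bigr)/(1+rA)$. If $x(S)=0$ and $q_S(x)=0$, then all the inequalities are tight. In that case $Y=rAy$ and $Y=-y$, so $y=Y=0$. It follows that $x(C)=0$ and $q_C(x)=0$ for all children, and thus $x=0$.

Under Property 1, the two statements show that $q_v$ is positive definite for every root $v$. The instance is therefore strictly convex.

Conversely, let the instance be strictly convex, and suppose that the recursion has succeeded below a set $S$. On vectors supported in $S$ with $x(S)=0$, the Hessian form of $f$ equals $\sum_Cq_C(x)$. Taking $x=e^C-e^{C'}$ gives $r_C+r_{C'}>0$ for distinct children, so a lead child exists. For any lead child $c$ with $A_S>0$, taking $x=e^c-\sum_{C\ne c}e^C/(A_Sr_C)$ gives $r_c+1/A_S>0$. Thus the recursion succeeds at $S$. Finally, $r_v=q_v(e^v)>0$ for each root. ∎

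### A.2 Proof of Lemma 3

The assertion for $r_v>0$ follows from the assertions before it, since then each $(\eta,\xi)\in K(r_v)$ has $\xi>0$ and $0\le\eta\le\xi/r_v$. We prove the rest by induction. For an activity, $\Pi_i$ is the graph of

$$
x^i(\lambda)=\min\{u_i,\ \max\{l_i,\ (\lambda-b_i)/a_i\}\},\tag{4}
$$

which has the stated properties.

For a set $S$, write $y=x(S)$. By the KKT conditions, $(x,\lambda)\in\Pi_S$ if and only if there are $p,\mu\in\mathbb R$ such that

- (a) $(x|_C,p)\in\Pi_C$ for every child $C$, and $\lambda=p+w_Sy+\mu$;
- (b) $L_S\le y\le U_S$, where $\mu>0$ requires $y=U_S$ and $\mu<0$ requires $y=L_S$.

Let $\Pi^\circ$ be the set of pairs that satisfy (a) with $\mu=0$. All children other than $c$ have positive curvature, so $\Pi^\circ$ is exactly the result of merging. It is a polygonal curve, and it has the required end rays because each $x^C$ is constant for large positive and for large negative prices. By Lemma 2 and Property 1, its shadows are ordered by $K(r_S)$. In particular, $y$ is nondecreasing along it.

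Two points of $\Pi^\circ$ with the same total $y$ have the same allocation. Indeed, both satisfy the KKT conditions for minimizing $\sum_Cf_C$ over $\prod_CX_C$ subject to $x(S)=y$, and this problem is strictly convex by Appendix A.1.

Moreover, $f_S$ has a minimizer on the nonempty polytope $X_S$, so $\Pi_S\ne\emptyset$. Hence $\Pi^\circ$ contains a point with $y\in[L_S,U_S]$. Condition (b) retains the subarc of all such points. The multiplier $\mu$ adds a single ray at each of the two bounds that is attained, and this ray is already part of $\Pi^\circ$ if the bound is never violated. This is the clipping step. It preserves the ordering, because $K(r_S)$ contains $(0,1)$ and is closed under addition. ∎

### A.3 Proof of Lemma 5

We create one set with redundant bounds for each node of the expression tree. Each node receives a *frame* $(\alpha,\beta,\gamma,\delta)$ with $\alpha\beta\ne0$ and $\gamma/\alpha>\delta/\beta$. Given a frame, put

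$$
\gamma':=\gamma-\alpha\delta/\beta,\qquad\delta':=\delta-\beta\gamma/\alpha,
$$

so that $\gamma'/\alpha>0$ and $\delta'/\beta<0$. The root receives the frame $(1,1,1,0)$. Table 2 defines the weights and the remaining frames from the top down. They depend only on the shape, and the signs just noted show that all listed quadruples are frames.

| Node | Weight | Frame of $F$ | Frame of $G$ |
|---|---|---|---|
| Atom | $\delta/\beta$ | | |
| $F-G$ | $\delta/\beta$ | $(\alpha/2,\beta,\gamma',0)$ | $(\alpha/2,-\beta,\gamma',0)$ |
| $F\triangleleft G$ | $\gamma/\alpha$ | $(\alpha,2\beta,0,\delta')$ | $(-\beta,\alpha,\delta',0)$ |

*Table 2: Weight of a node with frame $(\alpha,\beta,\gamma,\delta)$ and frames of its operands.*

We show by induction that, for a subformula $E$ with set $S$ and any compact interval $J$, the activities can be chosen such that:

- (i) the shadow of $\Pi_S$ contains $(\alpha s+\beta E(s),\ \gamma s+\delta E(s))$ for all $s\in J$;
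- (ii) for small $\varepsilon$, the curvature recursion succeeds at $S$ and its descendants, and $r_S\to\gamma/\alpha$ as $\varepsilon\to0$, uniformly in the atoms and in $J$.

For (i), we use only the KKT description in Appendix A.2: points of the children with a common price $p$ combine into a point of $\Pi_S$ with price $p+w_Sy$.

*Atoms.* Let $g$ have size $k$, and put $\kappa:=\alpha/\gamma'>0$ and $\zeta:=|\beta/\gamma'|\,\varepsilon$. Assume that $2\zeta<\kappa$. The function $\psi(p):=\kappa p+\beta g(p/\gamma')$ has at most $k$ pieces, with slopes in $[\kappa-\zeta,\kappa+\zeta]$. On a nondegenerate compact interval containing $\gamma'J$, write $\psi$ as an affine function of slope $\kappa-2\zeta$ plus one ramp for each piece. Each ramp has a slope in $[\zeta,3\zeta]$ on its piece and is constant on either side.

On this interval, each summand has the form (4) and is thus the response of one activity. These at most $k+1$ activities form $S$. At the price $p=\gamma's$, their total is $y=\alpha s+\beta g(s)$, and $p+w_Sy=\gamma s+\delta g(s)$. This proves (i). Since $\kappa-2\zeta\le\sum_{i\in S}1/a_i\le\kappa+3k\zeta$, we have $r_S\to\delta/\beta+1/\kappa=\gamma/\alpha$, which proves (ii).

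*The operation $F-G$.* By induction, the shadows of the children contain the points

$$
(\tfrac\alpha2s+\beta F(s),\ \gamma's)\quad\text{and}\quad(\tfrac\alpha2s-\beta G(s),\ \gamma's).
$$

Combining them gives the total $\alpha s+\beta(F-G)(s)$ and the price $\gamma s+\delta(F-G)(s)$. The curvatures of both children tend to $2\gamma'/\alpha>0$. Hence $1+r_cA_S\to2$ and $r_S\to\delta/\beta+\gamma'/\alpha=\gamma/\alpha$.

*The operation $F\triangleleft G$.* The values $s$ with $s+G(F(s))\in J$ form a compact interval, and so do the corresponding values $t=F(s)$. Apply the induction hypothesis on these intervals. The shadows of the children then contain the points

$$
(\alpha s+2\beta t,\ \delta't)\quad\text{and}\quad(-\beta t+\alpha G(t),\ \delta't).
$$

Combining them gives the total $\alpha(s+G(t))+\beta t$ and the price $\gamma(s+G(t))+\delta t$, as required. The curvature of the left child tends to $0$, and that of the right child tends to $-\delta'/\beta>0$. With the left child as lead child, $1+r_cA_S\to1$ and $r_S\to\gamma/\alpha$. This completes the induction.

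The curvature of the root tends to $1$. Thus Property 1 holds for all $\varepsilon$ below a threshold that depends only on the shape, and the instance is strictly convex by Lemma 1. For the whole formula $F$, statement (i) says that the total allocation at a price $s\in J$ is $s+F(s)$. Finally, the frame of every right operand has $\delta=0$. If this operand is an atom, its set has weight zero and redundant bounds, so it can be omitted. ∎
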